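# The Limits of Model Predictive Control with Multi-Step Lookahead Information

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider model predictive control (MPC) in tabular problems with $A$ actions and horizon $H$, where the realized rewards and transitions of the next $\ell$ steps are visible. Merlis (2026) showed that terminal values computed by backward induction can lose a factor of $A^{\ell/2-1}$ in environments where other terminal values are optimal. That work asks whether better values can be found efficiently, and conjectures that finding the best ones is NP-hard. We prove the conjecture and show that backward induction is close to unimprovable in the worst case. Backward induction loses at most $HA^{\ell-1}$ under deterministic transitions and at most $A^H$ in general. We first construct environments in which *every* choice of terminal values loses nearly these factors. We then show that substantially smaller losses are NP-hard to guarantee even when near-optimal terminal values exist. This holds for fixed $A\ge4$ and fixed $\ell$, where the optimal lookahead policy is computable in polynomial time. The hardness factors are $(1-\ell/A-\eta)HA^{\ell-1}$ and $HA^{\ell-O(\sqrt\ell)}$ for deterministic transitions, and $A^{(1-\eta)H}$ for general transitions and large constant $\ell$, for any $\eta>0$.

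## 1 Introduction

In many sequential decision problems, the agent sees part of the future before it acts. The usual way to exploit such lookahead information is MPC. The agent finds the best plan over the visible steps, scoring the plan's last state by a *terminal value*. It then plays one action and plans again. The terminal values are all that the agent knows about the future beyond its window, so designing the controller means choosing them.

Merlis [12] proved that any backward rule for choosing these values loses a factor of $A^{\ell/2-1}$ in some environment, and used this to motivate adaptive batching policies (ABPs). However, each of those environments has an optimal MPC agent, so the failure might lie only in how the values are computed. This leaves two questions. Do good terminal values always exist? When they do, can a global method find them efficiently? The second question is raised in [12], together with the conjecture that computing optimal values is NP-hard.

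We answer both questions negatively, with nearly tight bounds. For the first, we modify an arbitrary environment by adding one action and a small bonus for committing early. The optimal value does not decrease, but every MPC agent drops to the value of *one-step* lookahead. For the second, we place a test in front of this construction, which the agent passes only if its terminal values solve an NP-hard problem. The resulting inapproximability factors nearly match the guarantee of backward induction.

### 1.1 Related Work

The closest result is Claim 2.2 of [12], whose model and controller we adopt. One-step lookahead was solved in [11], which also shows that transition information can be worth a factor exponential in $H$. Our guessing game exhibits the same effect one step later. Merlis, Baudry and Perchet [13] compare reward lookahead with no lookahead. We borrow their tree with a waiting action and rare rewards, and the last bound in Proposition 1 is a variant of theirs. Those two works compare amounts of information, whereas our MPC agent sees everything that the optimal agent sees.

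Pla et al. [15, 16] prove that exact planning with two-step transition lookahead is NP-hard, using a growing number of actions. They also give an approximation scheme for fixed $\ell$ [16]. Lu et al. [8] study planning with blockwise predictions. Our hardness has a different source, since optimal planning is easy in our instances. On the positive side, MPC is optimal in linear-quadratic control with previews of i.i.d. noise [17]. It can also be made optimal under broad conditions if the stage costs may be redesigned [3].

Several ideas in our proofs are classical. Henry [4] observed that planning as if the future were certain favors irreversible decisions. Kleinberg and Oren [7] study replanning agents that procrastinate because of present bias. Storing pending actions in the state is standard for delayed MDPs [5]. Testing a restricted policy on a random clause comes from hardness proofs for partially observed MDPs [14, 9]. Our agent observes the full state, so we must enforce the restriction through the rewards and the reachable sets.

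## 2 Setting

An environment $\mathcal M$ has $S$ states, actions $[A]$, horizon $H$ and initial state $s_1$. Step $h$ is governed by a random table $\omega_h=(R_h(s,a),s'_h(s,a))_{s,a}$ of rewards and next states. As in [12], different tables are independent, while the entries of one table may be correlated. For convenience, we allow rewards in $[0,2]$. Halving all rewards and terminal values restores the range $[0,1]$ and changes no decision or ratio.

**Lookahead information.** Let $\ell_h=\min\{\ell,H-h+1\}$. A *plan* at step $h$ is a sequence of $\ell_h$ actions. Before acting, an $\ell$-step lookahead agent sees the realized rewards and states of every plan. We write $\mathrm{OPT}_\ell$ for the largest expected total reward of such an agent.

**Input format.** Our computational statements concern two classes of inputs, with rational numbers written in binary. In the *deterministic class*, transitions are deterministic, and rewards are independent with explicitly listed distributions. In the *general class*, the distribution of each table is listed explicitly.

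In both classes, an optimal policy is computable in polynomial time for fixed $A$ and $\ell$. Indeed, the current state and the at most $\ell A^\ell$ visible entries form a Markov state with polynomially many values.

### 2.1 Model Predictive Control

Fix terminal values $V_h(s)\in\mathbb R$, with $V_{H+1}=0$. The *score* of a plan at step $h$ is its total reward plus $V_{h+\ell_h}(x)$, where $x$ is its last state. An MPC agent plays the first action of a plan of maximal score. Its tie-breaking may be randomized and may use everything it has observed. Let $\mathrm{MPC}_\ell$ be the supremum of the expected total reward over all values and all tie-breaking rules.

Our benchmark is backward induction for one-step lookahead [11]:
$$U_{H+1}=0,\qquad U_h(s)=\mathbb E\Big[\max_a\big\{R_h(s,a)+U_{h+1}(s'_h(s,a))\big\}\Big].$$
These values are computable in polynomial time in both classes.

**Proposition 1.** *Every MPC agent with $V=U$ collects at least $\mathrm{OPT}_1$ in expectation. Moreover, $\mathrm{OPT}_1\ge \mathrm{OPT}_\ell/A^{H}$. If transitions are deterministic, then $\mathrm{OPT}_1\ge \mathrm{OPT}_\ell/(HA^{\ell-1})$.*

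The proof, in Appendix A, uses the standard policy-improvement argument [2]. This guarantee gives MPC no credit for seeing more than one step. We show next that, in the worst case, it deserves none.

## 3 Failure of All Terminal Values

**Example 1.** Let $\ell=2$, and suppose that a future action can be booked either now or at the next step. Booking now pays a bonus $\gamma>0$. The two plans that book the same action end in the same state, so every MPC agent prefers the early one. Waiting has a real advantage, because another table is revealed before the booking is made. No plan score reflects this.

We now build an environment that presents this choice repeatedly.

**Base environments.** Fix $A,\ell\ge2$, a period $d\in[\ell-1]$ and a bonus $\gamma\in(0,1/2]$. For an integer $u$, put
$$A_u=\begin{cases}A-1,&u\equiv1\pmod d,\\ A,&\text{otherwise.}\end{cases}$$
A *base environment* $\mathcal M$ has horizon $n$ and action set $[A_u]$ at step $u$. For $d=1$, this is any environment with $A-1$ actions.

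We may designate some states other than $s_1$ as *final*. If we do, they include an absorbing zero-reward state $\bot$, and every action at a final state leads to $\bot$. We also prepend idle steps $u=2-\ell,\dots,0$, which pay nothing and leave the state unchanged.

**The booking environment.** The environment $\mathcal M^+$ has $A$ actions and horizon $H=n+\ell-1$. Its step $t$ runs base step $t-\ell+1$, using the base table of that step.

Its states are the final states and the pairs $(s,w)$, where $s$ is not final and $w$ is a word with $d-1\le|w|\le\ell-1$. The word lists the actions already booked for base steps $t-\ell+1,t-\ell+2,\dots$. The initial state is $x_0=(s_1,1^{\ell-1})$. An action $a$ at step $t$ first edits the word:

- If $|w|=\ell-1$ and $a\le A_t$, then $a$ is appended and the bonus $\gamma$ is paid. This books base step $t$.
- If $|w|=\ell-1$ and $a>A_t$, nothing is appended. We say that the agent *opts out*.
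- If $d-1<|w|<\ell-1$, nothing is appended.
- If $|w|=d-1$, then $\min\{a,A_{t-\ell+d}\}$ is appended. This books base step $t-\ell+d$.

The first letter is then removed and played in $\mathcal M$, and its base reward is paid. On arrival at a final state, the word is discarded and actions are played directly. An unavailable action there pays zero and leads to $\bot$.

**Theorem 2.** *For every base environment $\mathcal M$ with $S$ states, $\mathcal M^+$ has at most $2A^{\ell-1}S$ states and satisfies*
$$\mathrm{MPC}_\ell(\mathcal M^+)\le \mathrm{OPT}_1(\mathcal M)+\gamma H,\qquad \mathrm{OPT}_\ell(\mathcal M^+)\ge \mathrm{OPT}_{\ell-d+1}(\mathcal M).$$

The proof is in Appendix B.1. A plan that opts out now can be replaced by one that opts out $d$ steps later, ends in the same state and earns a bonus. An MPC agent may therefore always plan to opt out, but it never does so while a booking remains to be made. It books each action at the far edge of its window, where only one step of lookahead is left.

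The period $d$ trades lost actions against lost lookahead. Optimizing it leads to the factor
$$\kappa=\max\Big\{1-\frac{\ell}{A},\ \frac14(2A)^{-\sqrt\ell}\Big\}.$$

**Theorem 3.** *Let $A,\ell\ge2$ with $(A,\ell)\ne(2,2)$, let $H\ge2\ell-1$, and let $\eta\in(0,1)$.*

1. *There is an environment in the deterministic class, with $O(\ell^2A^{\ell-1})$ states, in which*
$$\mathrm{OPT}_\ell/\mathrm{MPC}_\ell\ \ge\ (1-\eta)\,\kappa\,(H-2\ell+2)A^{\ell-1}.$$
2. *There is an environment in the general class, with $O(A^\ell)$ states, in which*
$$\mathrm{OPT}_\ell/\mathrm{MPC}_\ell\ \ge\ (1-\eta)\,A^{H-\ell}(1-1/A)^{H/(\ell-1)}.$$

The proof is in Appendix B.2.

**Remark 1.** The proof of Theorem 2 only compares plans with the same last state. It therefore applies even if the terminal values are chosen anew at every step, as arbitrary functions of all observations. It also applies with $\gamma=0$ if ties go to the lowest action index.

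**Comparison to backward-induced values.** Claim 2.2 of [12] selects an environment after the value rule is fixed, and obtains a loss of $A^{\ell/2-1}$. Part 1 of Theorem 3 uses one environment for all values. It raises the exponent to $\ell-O(\sqrt\ell)$ and adds a factor linear in the horizon. It needs $H\ge2\ell-1$, where [12] needs $H\ge\ell+1$.

**Comparison to adaptive batching.** For $d=1$, an ABP can opt out in a first batch of length $\ell-1$ and then run any ABP of $\mathcal M$. The construction thus costs ABPs nothing. Every advantage that they have over one-step lookahead in $\mathcal M$ becomes, up to $\gamma H$, an advantage over all MPC agents in $\mathcal M^+$.

## 4 Computing the Terminal Values

One might still hope to find good values whenever they exist. Our main result rules this out.

**Theorem 4.** *Fix $A\ge4$, $\eta\in(0,1)$ and $\ell$, and consider any of the following cases:*

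1. *the deterministic class, with $\ell\ge2$ and $\rho=(1-\eta)\kappa HA^{\ell-1}$;*
2. *the general class, with $\ell\ge\ell_0(A,\eta)$ and $\rho=A^{(1-\eta)H}$;*
3. *the general class, with $\ell\ge2$ and $\rho=2^{cH}$, where $c>0$ is an absolute constant.*

*It is NP-hard to distinguish environments with $\mathrm{MPC}_\ell\ge(1-\eta)\mathrm{OPT}_\ell$ from environments with $\mathrm{MPC}_\ell\le\mathrm{OPT}_\ell/\rho$. Moreover, unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm outputs, for every environment of the first kind, values with which some MPC agent collects at least $\mathrm{MPC}_\ell/\rho$.*

In particular, computing optimal terminal values is NP-hard already with four actions, two steps of lookahead, deterministic transitions and independent rewards. This proves the conjecture of [12]. For $\ell=1$, the values $U$ are optimal.

*Proof sketch.* We place a verifier in front of a booking environment. An agent that passes it enters having already opted out, and no other agent gains anything from the extra lookahead.

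The difficulty is that the terminal values could simply steer toward accepting states. To prevent this, each verifier state has a twin, and small bonuses keep any agent that enters the twins from returning. The agent avoids the twins only if its best plan ends at a dead-end state that we call a *label*. It aims at the label, takes one step and replans, so it need never visit the label. Its moves in the verifier are then determined by the terminal values of the labels. Labels are shared among verifier states, which lets us test whether these values encode a satisfying assignment or a coloring. The full proof is in Appendix C. ∎

**Tightness.** Since $\mathrm{MPC}_\ell\le\mathrm{OPT}_\ell$, Proposition 1 gives polynomial-time approximation ratios of $HA^{\ell-1}$ and $A^H$. Case 1 matches the first up to the factor $(1-\eta)\kappa$. Here $\kappa\ge1/2$ for $A\ge2\ell$, $\kappa\to1$ as $A/\ell\to\infty$, and always $\kappa\ge A^{-O(\sqrt\ell)}$. Case 2 matches the exponent of the second up to the factor $1-\eta$.

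## 5 Conclusions and Future Work

Better terminal values cannot repair the worst-case behavior of MPC with lookahead information. Good values need not exist, and finding them is intractable when they do. In both respects, backward induction is nearly the best possible method. For fixed $A\ge4$ and $\ell\ge2$, tuning the controller is harder than computing the optimal policy, unless $\mathrm P=\mathrm{NP}$.

Some gaps remain. We do not know whether the factor $A^{O(\sqrt\ell)}$ between our bounds can be removed for small $A$. Our hardness proof needs $A\ge4$, and Theorem 3 omits $A=\ell=2$. Finally, the bounds exponential in $H$ use correlated transitions within a step. The model of [12] permits this, but the right exponent under independent transitions is open.

## Appendix A: The Guarantee of Backward Induction

**Lemma 1.** *An agent whose action at each step $h$ depends only on $\omega_1,\dots,\omega_h$ and independent randomness collects at most $U_1(s_1)$ in expectation. Moreover, $\mathrm{OPT}_1=U_1(s_1)$. Both statements allow the action set to depend on the step.*

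*Proof.* The table $\omega_h$ is independent of the earlier tables and of the agent's randomness, which determine $s_h$. Conditioned on these, the expectation of $R_h(s_h,a_h)+U_{h+1}(s_{h+1})$ is at most $U_h(s_h)$. Now sum over $h$. The one-step agent that is greedy with respect to $U$ attains equality. ∎

**Proof of Proposition 1.** Let $Z_h$ be the reward collected before step $h$ plus the maximal score at step $h$, and let $Z_{H+1}$ be the total reward. The plan that is greedy with respect to $U$ has expected score $U_1(s_1)$. Hence $\mathbb EZ_1\ge\mathrm{OPT}_1$.

Suppose that $h\le H-\ell$ and that the chosen plan ends at $x$. Its remainder, followed by the greedy action at $x$, is a plan at step $h+1$. Since $x$ is independent of $\omega_{h+\ell}$, the added reward and the new terminal value have conditional expectation $U_{h+\ell}(x)$. Thus $\mathbb EZ_{h+1}\ge\mathbb EZ_h$. For $h>H-\ell$, the remainder itself gives $Z_{h+1}\ge Z_h$. This proves the first claim.

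Given all the tables, uniformly random actions coincide with those of an optimal agent with probability $A^{-H}$. Rewards are nonnegative, so $\mathrm{OPT}_1\ge A^{-H}\mathrm{OPT}_\ell$.

Finally, let transitions be deterministic. Fix a step $t$ and put $\tau=\max\{1,t-\ell+1\}$. The optimal agent's state $s_\tau$ is independent of $\omega_t$, and at most $A^{\ell-1}$ states $x$ are reachable from it at step $t$. Each of them satisfies $\mathbb E\max_aR_t(x,a)\le\mathrm{OPT}_1$, because a one-step agent can walk to $x$ and take the best reward. The optimal agent therefore earns at most $A^{\ell-1}\mathrm{OPT}_1$ in expectation at step $t$. Summing over $t$ completes the proof. ∎

## Appendix B: Analysis of the Booking Environment

Throughout, $m=\ell-d+1\ge2$. We write $x_1=(s_1,1^{\ell-2})$ for the state reached from $x_0$ by opting out at step 1.

### B.1 Proof of Theorem 2

**Lemma 2.** *An MPC agent in $\mathcal M^+$ never opts out at a step $t\le n$. Its expected base reward is at most $\mathrm{OPT}_1(\mathcal M)$.*

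*Proof.* Let the state at step $t\le n$ be $(s,w)$ with $|w|=\ell-1$. Let $P$ be a plan that begins by opting out. Then $t\equiv1\pmod d$, and $P$ has length $\ell$.

First ignore final states. Under $P$, the word shrinks to length $d-1$ by step $t+\ell-d$. The last $d$ actions of $P$ then append letters $b_t,\dots,b_{t+d-1}$ for base steps $t,\dots,t+d-1$, with $b_j\le A_j$.

Let $P'$ play $b_t,\dots,b_{t+d-1}$, opt out at step $t+d$, and continue arbitrarily. This is possible because $t+d\equiv1\pmod d$ and $d\le\ell-1$. At steps $t+d,\dots,t+\ell-1$, its word has length at least $d$ and nothing more is appended.

Both plans execute the base actions $wb_t$ and end with the word $b_{t+1}\cdots b_{t+d-1}$. So they have the same base reward and the same last state. If the base trajectory reaches a final state, it does so at the same step under both plans, and we let $P'$ copy $P$ from then on. In either case, $P'$ earns a bonus at step $t$ and $P$ earns none. Hence $P$ does not have maximal score.

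It follows that the agent books base step $u\le n$ at step $u$, unless it has already reached a final state. At that step, it has seen only base tables with index at most $u$. Consider the base agent that simulates the MPC agent, plays the booked action at non-final states, and takes the best immediate reward at final states. It collects at least the base reward of the MPC agent, and Lemma 1 applies to it. ∎

The bonuses total at most $\gamma H$, so Lemma 2 gives the first inequality of Theorem 2.

For the second inequality, opt out at step 1. Base step $u$ is then booked at step $u+m-1$. At that step, the visible trajectories reveal the base state $s_u$ and the outcomes of all its continuations through base step $\min\{u+m-1,n\}$. The agent can therefore follow an optimal $m$-step lookahead policy of $\mathcal M$.

The state count follows from $\sum_{j<\ell}A^j\le2A^{\ell-1}$. ∎

### B.2 Two Base Environments

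**The lottery** (after [13]). Let $n\ge\ell$. The states are $\bot$ and the nodes of a complete $A$-ary tree with leaves at depth $m-1$. The agent starts at the root, where action 1 waits. Every other action $a$ at a non-leaf node moves to its $a$-th child. The leaves and $\bot$ are final. Action 1 at a leaf pays an independent $\mathrm{Ber}(p)$ prize, and all other rewards are zero.

Leaving the root at step $u$ leads to a leaf at step $u+m-1$. The number of reachable pairs of a leaf and a step in $[n]$ is therefore
$$N=\sum_{u=1}^{n-m+1}(A_u-1)\prod_{j=u+1}^{u+m-2}A_j .$$
Backward induction gives $\mathrm{OPT}_1\le p$. An $m$-step agent can wait until it sees a prize, and so collects
$$W:=1-(1-p)^N.$$
No agent collects more, whatever its lookahead.

If $(A,\ell)\ne(2,2)$, we can choose $d$ so that
$$N\ge\kappa\,(n-\ell+1)A^{\ell-1}.\tag{1}$$
For $d=1$, each of the $n-\ell+1$ summands equals $(A-2)(A-1)^{\ell-2}\ge(1-\ell/A)A^{\ell-1}$. This gives the first term of $\kappa$, which is the larger one when $\ell=2$ and $A\ge3$.

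For $\ell\ge3$, take $d=\lceil\sqrt\ell\rceil$, so that $2\le d\le\ell-1$. At least $(n-m)/2\ge(n-\ell+1)/2$ summands have $A_u=A$. In each product, at most $\lceil(m-2)/d\rceil\le\sqrt\ell$ factors equal $A-1$. Since $A-1\ge A/2$, each such summand is at least
$$A^{m-1}2^{-1-\sqrt\ell}\ \ge\ \tfrac12A^{\ell-1}(2A)^{-\sqrt\ell}.$$
This gives the second term of $\kappa$.

**The guessing game.** Let $d=\ell-1$, so that $m=2$. The states are $[A]$ and the single final state $\bot$, and $s_1=1$. Put $\sigma_1=1$, and let $\sigma_{u+1}$ be uniform on $[A_u]$, independently for $u<n$.

At step $u<n$, action $a$ in state $\sigma_u$ leads to state $a$, and all other states lead to $\bot$. At step $n$, state $\sigma_n$ pays 1 and all states lead to $\bot$. There are no other rewards.

A two-step agent sees $\sigma_{u+1}$ at step $u$, and so collects $W:=1$. Backward induction gives $\mathrm{OPT}_1=1/G$, where
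$$G=\prod_{u=1}^{n-1}A_u=A^{n-1}(1-1/A)^{\lceil(n-1)/(\ell-1)\rceil}.\tag{2}$$

**Proof of Theorem 3.** Set $n=H-\ell+1$. For part 1, apply Theorem 2 to the lottery with $\gamma=p^2/H$. The ratio is at least $W/(p+p^2)$, which tends to $N$ as $p\to0$, and (1) gives the bound. Transitions are deterministic. The rewards are independent because the random ones occur only at final states, which are not duplicated.

To reduce the state count, merge states that differ only in letters scheduled for after a leaf is reached. These letters are never executed. Merging therefore preserves $\mathrm{OPT}_\ell$ and only restricts the terminal values. A merged non-final state is determined by three things: the length $|w|$, the current depth or the number of pending waits, and the tree node to which $w$ leads. There are $O(\ell^2A^{\ell-1})$ such states.

For part 2, apply Theorem 2 to the guessing game with a rational $\gamma\le\eta/(GH)$. The ratio is at least $G/(1+\eta)$. Now use (2), with $n-1=H-\ell$ and $\lceil(n-1)/(\ell-1)\rceil\le H/(\ell-1)$. ∎

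For Theorem 4, we also need MPC to succeed once the opt-out has been made for it.

**Lemma 3.** *For both base environments, there are values with which every MPC agent started at $x_1$ at step 2 of $\mathcal M^+$ collects $W$ in expectation.*

*Proof.* No bonuses are available from $x_1$, and base step $u$ is booked at step $u+m-1$.

For the lottery, give value $1/2$ to states whose base state is the root, and 0 to all others. A plan that collects a prize has score 1, and every other plan has score at most $1/2$. Once a plan with a prize exists, the agent therefore follows one at every step until it collects a prize. Before then, every optimal plan at a step $t<n$ ends at the root, so the agent books only waits. If leaving at base step $u$ can win, then a plan with a prize exists at step $u+m-1\le n$ or earlier. Hence the agent wins whenever a reachable prize is realized.

For the guessing game, give value 1 to all states except $\bot$, which gets 0. Base step $u<n$ is booked at step $u+1$, when plans run through base step $u+1$. If the earlier guesses are right, a plan has score 1 when it books $\sigma_{u+1}$, and score 0 otherwise. By induction, all guesses are right. ∎

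## Appendix C: Hardness Analysis

Throughout, $A\ge4$ and $\ell\ge2$.

### C.1 Verifiers

A *verifier* with $T$ rounds has layers of nodes $\mathcal N_1,\dots,\mathcal N_{T+1}$, with $|\mathcal N_1|=1$ and $\mathcal N_{T+1}=\{\mathsf{acc},\mathsf{rej}\}$. It also has a finite set $\mathcal L$ of labels. For each $v\in\mathcal N_r$ with $r\le T$ and each bit $b$, it specifies:

- a child $v_b\in\mathcal N_{r+1}$;
- an offset $g_{v,b}\in[0,1]$;
- a nonempty set $\Lambda_{v,b}\subseteq\mathcal L$ of size at most $A^{\ell-2}$.

Children and offsets may be random, independently between rounds.

A *scoring* $y$ is a deterministic sequence of functions $y_r:\mathcal L\to\mathbb R$. Bit $b$ is *allowed* at $v\in\mathcal N_r$ if
$$g_{v,b}+\max_{\Lambda_{v,b}}y_r\ \ge\ g_{v,1-b}+\max_{\Lambda_{v,1-b}}y_r.\tag{3}$$
A *run* is a path from $\mathcal N_1$ to $\mathcal N_{T+1}$ that uses only allowed bits. It *accepts* if it ends at $\mathsf{acc}$.

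### C.2 Embedding a Verifier

Let $\mathcal M$ be the lottery or the guessing game. We build an environment of horizon $H=2T+n+\ell-1$. It runs the verifier for $2T$ steps and then runs $\mathcal M^+$, with independent randomness. It starts at the node of $\mathcal N_1$.

Each $v\in\mathcal N_r$ with $r\le T$ gives a state $v$ and a *twin* $\bar v$ at step $2r-1$. It also gives states $\langle v,0\rangle,\langle v,1\rangle,f_v,e_v$ at step $2r$. Their outgoing edges are as follows.

| State | Successors, with rewards in brackets |
|---|---|
| $v$ | $\langle v,0\rangle\ [\gamma g_{v,0}]$, $\ \langle v,1\rangle\ [\gamma g_{v,1}]$, $\ f_v\ [2\gamma]$ |
| $\bar v$ | $\langle v,0\rangle\ [\gamma]$, $\ \langle v,1\rangle\ [\gamma]$, $\ f_v\ [2\gamma]$, $\ e_v\ [2\gamma]$ |
| $\langle v,b\rangle$ | $v_b\ [0]$, $\ z_{v,b}\ [0]$ |
| $f_v$ | $v_0\ [0]$, $\ v_1\ [0]$, $\ \overline{v_0}\ [\gamma]$, $\ \overline{v_1}\ [\gamma]$ |
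| $e_v$ | $z_{v,0}\ [0]$, $\ z_{v,1}\ [0]$ |

Spare actions repeat an edge whose reward is deterministic. If a child is random, all edges use the same realization of it.

Each label is also a state, which pays zero and leads to $\bot$. The state $z_{v,b}$ is the root of a *corridor*. This is a zero-reward tree of out-degree at most $A$, whose leaves all have depth $\ell-2$ and are the labels in $\Lambda_{v,b}$. For $\ell=2$, the state $z_{v,b}$ is the label itself. A corridor of round $r$ thus reaches its labels at step $2r-1+\ell$.

At step $2T+1$, we identify $\mathsf{rej}$, $\overline{\mathsf{rej}}$ and $\overline{\mathsf{acc}}$ with the initial state $x_0$ of $\mathcal M^+$. Every action at $\mathsf{acc}$ pays zero and leads to $x_1$.

Rewards other than base rewards are at most $2\gamma$ per step. An unrestricted agent can walk through the twins to $x_0$ and opt out. Hence
$$W\le\mathrm{OPT}_\ell\le W+2\gamma H.\tag{4}$$

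**Lemma 4.** *Given values $V$, define the scoring $y^V_r(\lambda)=V_{2r-1+\ell}(\lambda)/\gamma$.*

1. *The expected reward of every MPC agent with values $V$ is at most*
$$\Pr[\text{some run under }y^V\text{ accepts}]+\mathrm{OPT}_1(\mathcal M)+2\gamma H.$$
2. *If every run under some scoring always accepts, then there are values with which every MPC agent collects at least $W$ in expectation.*

*Proof.* All plans made during the first $2T$ steps have length $\ell\ge2$.

**Part 1.** A plan is not optimal if its first two edges can be replaced by two edges that reach the same state and pay more. We use three such replacements.

- (a) From $v$ or $\bar v$, the route through $\langle v,b\rangle$ to $v_b$ pays at most $\gamma$. The route through $f_v$ to $v_b$ pays $2\gamma$.
- (b) From $\bar v$, the route through $\langle v,b\rangle$ to $z_{v,b}$ pays $\gamma$. The route through $e_v$ to $z_{v,b}$ pays $2\gamma$.
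- (c) From $f_v$, a route through $v_b$ can be replaced by one through $\overline{v_b}$, gaining at least $\gamma$. This is because a twin has an edge to every successor of the original state, with at least the same reward. For $v_b=\mathsf{acc}$, the required edge is the opt-out from $x_0$ to $x_1$.

By (c), the agent moves from $f_v$ to a twin. By (a) and (b), it moves from $\bar v$ to $f_v$ or $e_v$, and $e_v$ leads only to corridors. An agent that reaches $\mathsf{acc}$ has therefore followed $v\to\langle v,b\rangle\to v_b$ in every round.

Consider such a move from $v\in\mathcal N_r$. By (a), the optimal plan behind it continued from $\langle v,b\rangle$ to $z_{v,b}$. Its score was therefore $\gamma$ times the left side of (3). Another plan attains $\gamma$ times the right side. So $b$ was allowed, and reaching $\mathsf{acc}$ implies that some run accepts.

The total base reward is at most 1, so reaching $\mathsf{acc}$ contributes at most the first term of the bound. If the agent reaches $x_0$, its decisions so far were independent of the base tables, because the first $\ell-1$ steps of $\mathcal M^+$ are idle. Lemma 2 then bounds its conditional expected base reward by $\mathrm{OPT}_1(\mathcal M)$. In every other case, it has entered a corridor and gets no base reward. The remaining rewards total at most $2\gamma H$.

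**Part 2.** Shift the scoring $y$ so that it is nonnegative. For $r\in[T]$, set:

- $V_{2r-1+\ell}(\lambda)=\gamma(3\ell+y_r(\lambda))$ on labels, and 0 elsewhere;
- $V_{2r+\ell}(\bot)=0$, and 1 elsewhere.

Plans made during the first $2T$ steps meet only idle base steps, so their rewards are at most $2\gamma\ell$.

At $v\in\mathcal N_r$, every optimal plan therefore ends at a label. Corridors of later rounds reach their labels too late, so the plan uses $z_{v,0}$ or $z_{v,1}$. The agent thus moves to $\langle v,b\rangle$ for an allowed bit $b$.

At $\langle v,b\rangle$, all plans through the corridor end at $\bot$ and have score 0. A plan that avoids corridors has score at least 1, so the agent moves to $v_b$.

The agent hence follows a run, reaches $\mathsf{acc}$ and moves to $x_1$. Only values with index at most $2T+\ell$ have been set, so we may choose the later ones by Lemma 3. ∎

### C.3 Tests

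A *question system* consists of a finite set $\mathcal Q$ of questions, each with $2^k$ options. Option $i$ of question $q$ is a label $\lambda_{q,i}$ together with a nonempty set $\Gamma_{q,i}$ of at most $A^{\ell-2}$ labels. A real function $\psi$ on the labels *answers* $q$ if
$$\psi(\lambda_{q,i})>\max_{\Gamma_{q,i}}\psi\quad\text{for some }i.$$
Let $\theta(\psi)$ be the fraction of questions that $\psi$ answers.

We turn a question system into a verifier with $J$ consecutive tests. Unless specified otherwise, offsets are 0 and label sets are $\{*\}$, for a dummy label $*$. Each test starts at a single node and has three phases.

1. **Draw a question.** In the general class, use one round in which both children are the node of the same uniformly random question. In the deterministic class, assume that $|\mathcal Q|$ is a power of two, and use a binary tree of $\log_2|\mathcal Q|$ rounds. Its nodes have $g_{v,0}=1/2$ and independent $g_{v,1}\sim\mathrm{Ber}(1/2)$.
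2. **Choose an option.** Use a binary tree of $k$ rounds, in which each pair $(v,b)$ has its own private label.
3. **Compare.** At the node for $(q,i)$, bit 0 has label set $\{\lambda_{q,i}\}$ and offset 0. It leads to the next test, or to $\mathsf{acc}$ after the last test. Bit 1 has label set $\Gamma_{q,i}$ and offset 1. It leads along a chain of nodes to $\mathsf{rej}$.

Let $r_j$ be the comparison round of test $j$.

**Lemma 5.** *For every scoring $y$, the probability that some run accepts is at most $\prod_{j=1}^J\theta(y_{r_j})$. If some $\psi$ has $\theta(\psi)=1$, then there is a scoring under which every run always accepts.*

*Proof.* In the binary tree of phase 1, the two bits have the same label set. Exactly one bit is allowed, and it is bit 1 precisely when $g_{v,1}=1$. In both versions of phase 1, the question of test $j$ is therefore determined by the randomness of that test. These questions are independent and uniform. Bit 0 is allowed in the comparison only if $y_{r_j}$ answers the question. This proves the bound.

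If $\theta(\psi)=1$, fix a successful option for every question. Scale $\psi$ so that all their margins exceed 1, and use it in each comparison round. In phase 2, give score 1 to the private labels on the paths to the fixed options, and 0 to the others. Every run then accepts. ∎

### C.4 Proof of Theorem 4

In each case, we reduce an NP-hard promise problem to a question system with a threshold $\theta_0<1$. In yes-instances, some $\psi$ answers all questions. In no-instances, $\theta(\psi)\le\theta_0$ for every $\psi$.

Call values $V$ *weak* if $\theta(y^V_{r_j})\le\theta_0$ for all $j$. This can be checked in polynomial time, and in a no-instance all values are weak. By Lemmas 4 and 5, an agent with weak values collects at most
$$\beta:=\theta_0^{\,J}+\mathrm{OPT}_1(\mathcal M)+2\gamma H,$$
while yes-instances have $\mathrm{MPC}_\ell\ge W$. We will choose parameters so that the environment has polynomial size and, for all large instances,
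$$2\gamma H\le\eta W\qquad\text{and}\qquad\beta<W/\rho.\tag{5}$$

This suffices. By (4), yes-instances have $\mathrm{MPC}_\ell\ge(1-\eta)\mathrm{OPT}_\ell$, and no-instances have $\mathrm{MPC}_\ell\le\mathrm{OPT}_\ell/\rho$. In a yes-instance, values that collect at least $\mathrm{MPC}_\ell/\rho\ge W/\rho$ are not weak. An algorithm that finds such values would thus solve the promise problem: run it for its polynomial time bound, and accept if it outputs values that are not weak.

**Case 1.** We reduce from 3-SAT. Repeat clauses so that their number $Q$ is a power of two. The questions are the clauses, and the labels are the literals. A clause has four options $(\lambda,\{\neg\lambda\})$, where $\lambda$ ranges over its literals with repetition.

For a satisfying assignment, the indicator of the true literals answers all questions. Conversely, given $\psi$, set a variable $x$ to true when $\psi(x)>\psi(\neg x)$. This satisfies every clause that $\psi$ answers. We may therefore take $\theta_0=1-1/Q$.

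Use the lottery, with $d$ chosen to satisfy (1), and set
$$J=Q^2,\quad T=J(\log_2Q+3),\quad n=T^2,\quad p=N^{-2},\quad\gamma=p^2/H.$$
The environment has polynomial size. Its only randomness consists of independent offsets and prizes, so it belongs to the deterministic class.

As $Q\to\infty$, we have $W=(1-o(1))Np$ and $n=(1-o(1))H$. Since $1/p$ is polynomially bounded in $Q$,
$$\beta\le e^{-Q}+p+2p^2=(1+o(1))p.$$
By (1), $W/\beta\ge(1-o(1))\kappa HA^{\ell-1}$. Also $2\gamma H=2p^2=o(W)$, so (5) holds.

**Case 2.** Let $C=\lceil3/\eta\rceil$. Apply Fact 2 of Appendix D with $K=2^k$, where $k$ is a constant so large that
$$K^{1-(\log K)/25}\le\theta_0:=A^{-2C(k+2)}.$$
Let $\Delta$ be the degree bound. Choose $\ell_0\ge C+1$ with $A^{\ell_0-2}\ge\Delta+1$.

The questions are the vertices of the graph, and the options are the colors:
$$\lambda_{q,i}=(q,i),\qquad\Gamma_{q,i}=\{(q',i):q'\text{ is adjacent to }q\}\cup\{*\}.$$
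The indicator of a proper coloring, with $\psi(*)=0$, answers all questions. For any $\psi$, the vertices answered through a fixed option $i$ form an independent set. Summing over the $K$ options gives $\theta(\psi)\le\theta_0$ in no-instances.

Use the guessing game. Let $J$ be the number of vertices, and set
$$T=J(k+2),\qquad n=2CT,\qquad\gamma=A^{-H}/(2H).$$
Each table has at most $\max\{J,A\}$ outcomes, and $\gamma$ has polynomially many bits. We have $\theta_0^J=A^{-n}$ and $G\le A^n$, so $\beta\le3/G$.

By (2) and $\ell-1\ge C$, we have $G\ge A^{(1-1/C)n-2}$, while $H=(1+1/C)n+\ell-1$. Since $W=1$ and
$$\frac{1-1/C}{1+1/C}\ge1-\frac2C>1-\eta,$$
condition (5) holds for large $J$.

**Case 3.** Apply the question system of case 1 to the formulas of Fact 1, without repeating clauses. Draw each question in one round, and take $\theta_0=1-c_0$. Use the guessing game, let $J$ be the number of clauses, and set $T=4J$, $n=J$ and $\gamma=A^{-H}/(2H)$. Then $H=9J+\ell-1$ and $G\ge3^{J-1}$, so
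$$\beta\le(1-c_0)^J+3^{1-J}+4^{-H}<2^{-cH}$$
for an absolute constant $c>0$ and all large $J$. Since $W=1$, condition (5) holds. ∎

## Appendix D: Existing Auxiliary Results

Case 1 of Theorem 4 uses only the NP-hardness of 3-SAT. The other two cases use the following results.

**Fact 1** (the PCP theorem [1]). *There is a constant $c_0\in(0,1)$ for which it is NP-hard to distinguish satisfiable 3-CNF formulas from those in which every assignment satisfies at most a $1-c_0$ fraction of the clauses.*

**Fact 2** (Khot [6], in the form stated in [10]). *For every sufficiently large constant $K$, there is a constant $\Delta$ such that, among graphs of maximum degree at most $\Delta$, it is NP-hard to distinguish $K$-colorable graphs from those in which every independent set contains at most a $K^{-(\log K)/25}$ fraction of the vertices.*
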